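# On Efficiency of Sufficient Optimality Conditions

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $\mathcal F$ be a known class of real functions on a compact set $X$, and let $f$ be an unknown member of it. We wish to solve

$$\min_{x\in X} f(x) \tag{1.1}$$

by inquiring about $f$ at few points. As in Nemirovski and Yudin [1], answers are exact, only the queries are counted, and computation between queries is free.

Hanson [2] proved that the Kuhn–Tucker conditions remain sufficient when convexity is replaced by

$$f(x)-f(u)\ge \eta(x,u)'\nabla f(u)\quad\text{for all } x,u, \tag{1.2}$$

with one kernel $\eta$ for all the functions concerned. He observed that this property, now called invexity, survives addition, and he expected it to take over much of the work of convexity. One function is invex exactly when its stationary points are global minimizers [3]. A finite family has a common kernel exactly when the same is true of all its nonnegative combinations [4].

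Thus (1.2) combines two things: a convex class of functions, and a local test that *recognizes* minimizers. But convex functions are valued because their minimizers can be *found*, with $O(n\log(1/\varepsilon))$ gradients in $E^n$. We shall prove that these two things already imply a bound of this kind, whatever linear measurements the test uses.

The setting is as follows.

**(A)** $X$ is a compact metric space. $\mathcal F$ is a nonempty compact convex subset of a normed space of functions defined on $X$ or on a larger set. For each $u\in X$, $J_u$ is a linear map from this space into $E^D$. Both $f(u)$ and $J_uf$ are continuous on $X\times\mathcal F$.

Call $J$ a *sufficient test* if, for all $f,g\in\mathcal F$ and $u\in X$,

$$J_uf=J_ug \ \text{ and }\ u\in\operatorname{argmin}_X f\quad\Longrightarrow\quad u\in\operatorname{argmin}_X g. \tag{1.3}$$

A *query* at $u$ returns $f(u)$ and $J_uf$.

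Under (A) and (1.3), we show that a deterministic method comes within any $\varepsilon>0$ of the best of $N$ given points with at most $1+(D+1)\ln N$ queries. When $\ln N$ exceeds a constant times $D\ln D$, no deterministic method improves the order $D\ln N$ in general, even for smooth invex functions. Two consequences illustrate the scope of the result.

(i) Take a compact convex class in $C^2$ of the unit ball of $E^n$, with gradients bounded by 1, whose second-order stationary points are global minimizers. Then $O(n^3\log(1/\varepsilon))$ second-order queries give accuracy $\varepsilon\le 1/2$. Saddle points and local maxima are allowed, and no quantitative condition on them is imposed. A similar statement holds for every order.

(ii) Take any convex class of functions on a graph with $N\ge2$ vertices and maximum degree $\Delta\ge1$, whose local minimizers are global. Then $O(\Delta^2\log N)$ evaluations give an exact minimizer. On the $n$-cube this is $O(n^3)$. Without convexity of the class, Aldous [5] showed that about $2^{n/2}$ are needed.

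The closest earlier result known to us is that of Rusciano [6]. He obtained a query bound logarithmic in $1/\varepsilon$ for geodesically convex functions on Hadamard manifolds, using a centrepoint produced by Brouwer's theorem. We borrow the idea of choosing the query by a fixed point theorem. The rates in [7] for invex functions require geometric conditions on $\eta$, and those for functions with saddle points, as in [8], depend on quantitative strict saddle constants. That convexity of a class lets one count candidate solutions instead of candidate functions is known in statistical decision making [9].

Centrepoint arguments use the half-space cut off by a gradient. Condition (1.3) supplies no such half-space, and $X$ may be a sphere or a finite set. Our centre will instead be a probability measure carried by tied minimizers. We show that a test at one of these points determines $f$ at all of them.

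## 2. EFFICIENCY

THEOREM 2.1. *Assume* (A) *and* (1.3). *Let $Y\subset X$ have $N\ge1$ points, and let $\varepsilon>0$. There is a deterministic method which, for every $f\in\mathcal F$, makes at most*

$$T=1+\lfloor (D+1)\ln N\rfloor \tag{2.1}$$

*queries and returns $x\in X$ with $f(x)<\min_Y f+\varepsilon$.*

We write $p(f)=\int f\,dp$. The proof rests on the following lemma, which is proved in Section 3.

LEMMA 2.2. *Under the same assumptions there exist $u\in X$ and a probability measure $p$ on $X$ with the following properties.*

(a) *For each $v\in\operatorname{supp}p$, the difference $f(v)-f(u)$ depends on $f\in\mathcal F$ only through $J_uf$.*

(b) *For every $h\in\mathcal F$, the set*

$$Z(h)=\{y\in Y: f(y)>p(f)-\varepsilon\ \text{ for all } f\in\mathcal F \text{ with } J_uf=J_uh\} \tag{2.2}$$

*has at least $|Y|/(D+1)$ points.*

*Proof of Theorem 2.1.* Apply the lemma to the current set $Y$ and query $u$. By (a), the answer determines $f$ on $\operatorname{supp}p$. Record a point $v$ that minimizes $f$ there, together with its value. The answer also determines $Z(f)$, and

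$$f(v)\le p(f)<f(y)+\varepsilon\qquad\text{for } y\in Z(f),\ \text{ by (2.2)}. \tag{2.3}$$

Delete $Z(f)$ from $Y$ and repeat. After $T$ rounds at most $Ne^{-T/(D+1)}<1$ points remain. So the best point of the original set has been deleted, and by (2.3) the best recorded point is as required. ∎

Note that the method need not be given any optimality condition in explicit form, nor any kernel. It uses only the class $\mathcal F$ and the maps $J_u$.

For smooth functions, call $u\in X\subset E^n$ a *$k$-stationary point* of $f$ if some function with the same derivatives of orders $1,\dots,k$ at $u$ has a local minimum over $X$ at $u$. For $k=1$ and convex $X$ this means $(x-u)'\nabla f(u)\ge0$ for all $x\in X$. For $k=2$ and interior $u$ it means $\nabla f(u)=0$ and $\nabla^2f(u)\succeq0$.

COROLLARY 2.3. *Let $X$ be a compact subset of the closed unit ball $B$ of $E^n$. Let $\mathcal F$ be a compact convex subset of $C^k(B)$, $k\ge1$, with $|\nabla f|\le1$ for all $f\in\mathcal F$. Suppose that every $k$-stationary point of every $f\in\mathcal F$ minimizes $f$ over $X$. Put*

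$$d=\binom{n+k}{k},\qquad T=1+\lfloor dn\ln(1+4/\varepsilon)\rfloor .$$

*Then a point $x\in X$ with $f(x)\le\min_Xf+\varepsilon$ can be found with $T$ queries of the derivatives of orders $0,\dots,k$. It can also be found with $(d+1)T$ values of $f$ at points of $B$.*

*Proof.* Let $J_uf$ list the $d-1$ derivatives of orders $1,\dots,k$. A minimizer is $k$-stationary, and $k$-stationarity depends only on $J_uf$, so (1.3) holds. By comparison of volumes, $X$ has an $(\varepsilon/2)$-net with at most $(1+4/\varepsilon)^n$ points. Apply Theorem 2.1 to this net, with tolerance $\varepsilon/2$.

For the second assertion, consider one round, and let $v(h)$ minimize $h$ on $\operatorname{supp}p$. The strict inequalities

$$f(v(h))<f(y)+\varepsilon/2,\qquad y\in Z(h),$$

hold whenever $J_uf=J_uh$. By compactness of $\mathcal F$ they hold whenever $J_uf$ lies in a neighbourhood of $J_uh$. By Lebesgue's covering lemma, the round can therefore be carried out once $J_uf$ is known to within some $\delta>0$ independent of $f$.

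Fix points $w_1,\dots,w_d\in B$ that are unisolvent for polynomials of degree at most $k$, and interpolate $f$ at the points $u+t(w_j-u)$. As $t\to0$, the derivatives of the interpolant at $u$ tend to $J_uf$, uniformly on $\mathcal F$. So $d$ values suffice for this purpose, and one more gives the value at the recorded point. ∎

As an example, let $X$ be a compact submanifold without boundary, with intrinsic gradients and Hessians. The second-order analogue of (1.2) is

$$f(x)-f(u)\ge\eta(x,u)'\nabla f(u)+\operatorname{tr}\big(Q(x,u)\nabla^2f(u)\big),\qquad Q(x,u)\succeq0.$$

It is preserved by addition and by $C^2$ limits, and it makes 2-stationary points optimal. No regularity of $\eta$ or $Q$ is needed in Corollary 2.3.

A familiar additive class with optimal 2-stationary points consists of the functions $\phi(UU')$, where $\phi$ is smooth and convex and $U$ is a square matrix of unit Frobenius norm [10]. Already for linear $\phi$ these have saddle points and maxima, so no tangent kernel satisfies (1.2).

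On a finite set, neither compactness of the class nor a tolerance is needed.

COROLLARY 2.4. *Let $X$ have $N$ points, let $\mathcal F$ be any convex set of real functions on $X$, and let linear maps $J_u$ into $E^D$ satisfy* (1.3). *Then an exact minimizer can be found with the number of queries in* (2.1).

*In particular, suppose that $X$ is a graph of maximum degree $\Delta$ and that every local minimizer of every $f\in\mathcal F$ is global. Then $(\Delta+1)(1+(\Delta+1)\ln N)$ evaluations suffice.*

*Proof.* Given a nonempty $Y\subset X$, we claim that some $u$ has the following property. For every $h\in\mathcal F$ there is a point $v$ such that, on the fibre $\{f\in\mathcal F:J_uf=J_uh\}$,

- the difference $f(v)-f(u)$ is constant, and
- at least $|Y|/(D+1)$ points $y\in Y$ satisfy $f(v)\le f(y)$ throughout the fibre.

The proof of Theorem 2.1 then applies with $Y=X$ initially and with no error.

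If the claim is false, each $u$ has an $h_u$ for which every $v$ fails. Each failure is witnessed by finitely many members of the fibre. Let $\mathcal F_0$ be the convex hull of all the $h_u$ and all the witnesses. Choose $\varepsilon>0$ smaller than every positive difference of two values of a witness.

Apply Lemma 2.2 to $\mathcal F_0$, obtaining $u$ and $p$, and let $v$ minimize $h_u$ on $\operatorname{supp}p$. By (a), the witnesses in the fibre of $h_u$ agree on $f(v)-f(u)$. By (2.3), they satisfy $f(y)>f(v)-\varepsilon$ for all $y\in Z(h_u)$, and hence $f(y)\ge f(v)$. So they do not witness a failure of $v$, a contradiction.

For a graph, let $J_uf$ list the differences $f(w)-f(u)$ over the neighbours $w$ of $u$, padded with zeros. ∎

## 3. EXISTENCE OF THE QUERY POINT

We prove Lemma 2.2. Take a dense sequence $e_1,e_2,\dots$ in $\mathcal F$, and put $e=\sum_i2^{-i}e_i\in\mathcal F$. Choose $\theta\in(0,1)$ so that

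$$\theta\,(\max_Xe-\min_Xe)<(1-\theta)\varepsilon . \tag{3.1}$$

For $g\in\mathcal F$ write

$$g^\theta=(1-\theta)g+\theta e,\qquad M(g)=\operatorname{argmin}_X g^\theta .$$

*Step 1: one test sees all tied minimizers.* We claim that if $u,v\in M(g)$, there is a vector $\eta\in E^D$ such that

$$f(v)-f(u)-\eta'J_uf\quad\text{is constant for } f\in\mathcal F. \tag{3.2}$$

Let $V$ be the space of finite combinations $w=\sum c_ie_i$ with $\sum c_i=0$. Suppose that $w\in V$ and $J_uw=0$. For small $t>0$ both functions $g^\theta\pm tw$ belong to $\mathcal F$, because every $e_i$ has positive weight in $g^\theta$. By (1.3), $u$ minimizes both. Since $g^\theta(v)=g^\theta(u)$, it follows that $w(v)=w(u)$.

The linear functional $w\mapsto w(v)-w(u)$ on $V$ therefore has the form $\eta'J_uw$. Taking $w=e_i-e_j$ and using density proves (3.2).

*Step 2: exchange.* For $g,\tilde g\in\mathcal F$ we have

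$$u\in M(g)\ \text{ and }\ J_u\tilde g=J_ug\quad\Longrightarrow\quad M(\tilde g)=M(g). \tag{3.3}$$

Indeed, $u\in M(\tilde g)$ by (1.3). For $v\in M(g)$, (3.2) gives

$$\tilde g^\theta(v)-\tilde g^\theta(u)=g^\theta(v)-g^\theta(u)=0 .$$

So $M(g)\subset M(\tilde g)$, and the reverse inclusion follows by symmetry.

*Step 3: a fixed point.* Let $P$ be the set of probability measures on $X$. It is compact, convex and metrizable in the weak topology. The set

$$\Gamma=\{(g,p)\in\mathcal F\times P:\ p(g^\theta)=\min_Xg^\theta\}$$

is compact, and $(g,p)\in\Gamma$ means that $\operatorname{supp}p\subset M(g)$. By Step 1, property (a) holds for $u$ and $p$ whenever $(g,p)\in\Gamma$ and $u\in M(g)$.

Suppose that (b) fails for all these choices. Write $Z(u,p,h)$ for the set (2.2). For $(g,p)\in\Gamma$ define

$$B(g,p)=\Big\{h\in\mathcal F:\ |Z(u,p,h)|<\frac{|Y|}{D+1}\ \text{ for some } u\in M(g)\Big\}.$$

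These sets are nonempty by supposition.

The correspondence $B$ has a closed graph. To see this, take a convergent sequence in the graph. Pass to a subsequence along which the points $u$ converge and the sets $Z$ are constant. Each $y\notin Z$ has a witness $f$ with

$$J_uf=J_uh,\qquad f(y)\le p(f)-\varepsilon .$$

Pass to a further subsequence along which these witnesses converge. By (A), both relations and the relation $u\in M(g)$ persist in the limit.

Extend $B$ to all of $\mathcal F\times P$ by taking the union of its values at the nearest points of $\Gamma$, in a fixed metric. The graph remains closed. Now consider the correspondence

$$(g,p)\ \longmapsto\ \overline{\operatorname{conv}}\,B(g,p)\ \times\ \{\tilde p:(g,\tilde p)\in\Gamma\}.$$

Its values are nonempty and convex. Its graph is closed too. Indeed, by compactness, the values of $B$ near a given point lie within any prescribed distance of its value at that point, and this property passes to convex hulls.

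Such a correspondence on a compact convex subset of a locally convex Hausdorff space has a fixed point [11]. We obtain

$$(g,p)\in\Gamma,\qquad g\in\overline{\operatorname{conv}}\,B(g,p).$$

*Step 4: the contradiction.* Fix $u\in M(g)$. The set $J_uB(g,p)$ is compact in $E^D$, so its convex hull is closed and contains $J_ug$. By Carathéodory's theorem there are $h_0,\dots,h_D\in B(g,p)$ and convex weights $\alpha_j$ with

$$J_u\Big(\sum_j\alpha_jh_j\Big)=J_ug .$$

By (3.3), $M(\sum\alpha_jh_j)=M(g)$.

Choose $u_j\in M(g)$ with $|Z(u_j,p,h_j)|<|Y|/(D+1)$. These $D+1$ sets do not cover $Y$. Hence there are a point $y\in Y$ and functions $f_j\in\mathcal F$ such that

$$J_{u_j}f_j=J_{u_j}h_j,\qquad f_j(y)\le p(f_j)-\varepsilon\qquad(0\le j\le D). \tag{3.4}$$

In the sum $\sum\alpha_jh_j$, replace $h_0$ by $f_0$, then $h_1$ by $f_1$, and so on. The $j$th replacement does not change the test at $u_j$, so by (3.3) it does not change the set $M$. Thus $f=\sum\alpha_jf_j$ has $M(f)=M(g)\supset\operatorname{supp}p$. Consequently

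$$\begin{aligned}
0&\le f^\theta(y)-p(f^\theta)\\
&\le-(1-\theta)\varepsilon+\theta\,(e(y)-p(e)) &&\text{by (3.4)},\\
&<0 &&\text{by (3.1)}.
\end{aligned}$$

This contradiction proves the lemma. ∎

## 4. SHARPNESS

For convex functions on a ball, with $Y$ a fine net, the number of queries needed is of order $\ln N$. The additional factor $D$ in (2.1) is nevertheless necessary, already within Hanson's classes.

THEOREM 4.1. *There are absolute constants $c,C>0$ with the following property. Let $D\ge3$ and $\ln N\ge CD\ln D$. Then there exist a compact set $X\subset E^D$, a set $Y\subset X$ of at most $N$ points, a number $\varepsilon>0$, and a class $\mathcal F$, such that:*

(a) *$\mathcal F$ is the convex hull of finitely many smooth functions on $E^D$ that satisfy* (1.2) *with a common kernel, and the gradient is a sufficient test on $X$;*

(b) *every deterministic method that finds $x$ with $f(x)<\min_Yf+\varepsilon$ needs at least $cD\ln N$ queries for some $f\in\mathcal F$, even if a query reveals all derivatives.*

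We first construct strongly convex functions that have few possible minimizers but are hard to minimize to very high accuracy. We then change the measure of accuracy by a transformation that destroys convexity but keeps invexity. The use of shifted maxima and local smoothing follows [1, 12]. The transformation is modelled on the Busemann functions of hyperbolic space, a space whose use in lower bounds is developed in [13].

*Proof. Step 1: an adversary.* Work in $E^{D-1}$. Put

$$b=\lfloor (D-1)/2\rfloor,\qquad r=\lceil\log_2D\rceil,\qquad S=b(r+1)-1,\qquad \kappa=\frac{9^{-r}}{4b}.$$

Name $2b$ of the coordinates $\lambda_i,\tau_i$, for $1\le i\le b$. Given signs $\beta_{ij}=\pm1$, let $z_{ij}=\sum_{l\le j}\beta_{il}4^{-l}$, with $z_{i0}=0$. Define the convex, 1-Lipschitz functions

$$h_{ij}=9^{-j}\big(\tfrac12|\lambda_i|-\beta_{ij}4^j(\tau_i-z_{i,j-1}\lambda_i)\big)\quad(1\le j\le r),\qquad h_{i,r+1}=\tfrac12 9^{-r}|\lambda_i| .$$

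Let $H_{ij}$ be the larger of the two values of $h_{ij}$ obtained from $\beta_{ij}=\pm1$, and let $H_{i,r+1}=h_{i,r+1}$. The quantities $v_j=4^j(\tau_i-z_{i,j-1}\lambda_i)$ satisfy $|v_{j+1}|\le4|v_j|+4|\lambda_i|$. Hence, whatever the signs,

$$H_{i1}\ge H_{i2}\ge\dots\ge H_{i,r+1}. \tag{4.1}$$

Put $g_0(x)=\max(1-\sum\lambda_i,\ |x|-2)$. Given the $t$th query $x_t$, $1\le t\le S$, look at the first unused index $(i,j)$ in each row $i$ that still has one. Select the index with the largest $H_{ij}(x_t)$. If $j\le r$, choose $\beta_{ij}$ so that $h_{ij}(x_t)=H_{ij}(x_t)$. Put $g_t=h_{ij}$. By (4.1),

$$g_{t'}(x_t)\le g_t(x_t)\quad(t'>t),\qquad \max_{0\le t'\le t}g_{t'}(x_t)\ge\max(\kappa,\ |x_t|-2). \tag{4.2}$$

For the lower bound $\kappa$, note that either $g_0(x_t)\ge1/2$ or some $\lambda_i\ge1/(2b)$. In the latter case, either $h_{i,r+1}$ was used earlier or row $i$ took part in the selection.

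After $S$ queries exactly one index $(i^*,r+1)$ is unused. Let $a$ have $\lambda_{i^*}=1$, $\tau_{i^*}=z_{i^*r}$, and all other coordinates zero. There are at most $b2^r$ possibilities for $a$, and $|a|^2\le10/9$. Since $\beta_{ij}4^j(z_{ir}-z_{i,j-1})\ge2/3$, we have $g_t(a)\le0$ for all $t$.

*Step 2: smoothing.* Define

$$G_t=\frac{40}{\kappa}\max_{0\le t'\le t}\Big(g_{t'}-\frac\kappa4-\frac{t'\kappa}{4S}\Big),\qquad \ell(x)=|x-a|^2-|x|^2,\qquad G=\max(G_S,\ell).$$

By (4.2), at $x_t$ the terms of $G_S$ with $t'>t$ lie at least $10/S$ below $G_t$. Moreover,

$$G_t(x_t)\ge\max\big(20,\ 40(|x_t|-3)\big)\ge3|x_t|+3\ge\ell(x_t)+1,$$

whereas $G_S(a)\le-10\le\ell(a)-1$.

All the terms have Lipschitz constant at most $\Lambda=40\sqrt b/\kappa$. Put $\gamma=1/(4\Lambda S)$. Then $G=G_t$ within distance $2\gamma$ of $x_t$, and $G=\ell$ within distance $2\gamma$ of $a$. Also $|x_t-a|>2\gamma$.

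Convolve $G$ with a fixed even smooth probability density supported in the ball of radius $\gamma$. With a product density, the result $\hat G$ is convex and $\Lambda$-Lipschitz, and its Hessian has norm $O(D\Lambda/\gamma)$.

Let $\chi$ be a standard radial cutoff, equal to 1 for $|x|\le R/2$ and to 0 for $|x|\ge R$. Put $\varphi=\chi\hat G$. The terms of $\nabla^2\varphi$ that involve derivatives of $\chi$ have norm $O(\Lambda/R)$. Take $R$ to be a large constant multiple of $\Lambda$. Then $\psi(x)=|x|^2+\varphi(x)$ satisfies

$$I\preceq\nabla^2\psi\preceq KI,\qquad \psi(x)=|x-a|^2\ \text{ for } |x-a|\le\gamma, \tag{4.3}$$

for some $K\ge2$. Near $x_t$, the function $\varphi$ depends only on the choices made up to time $t$. The numbers $K$, $R$ and $1/\gamma$ are all at most $D^{O(1)}$.

*Step 3: repetition.* Put $\rho=\gamma/R$ and $c_0=0$. Run the adversary in $L$ successive stages $l=0,\dots,L-1$, each lasting $S$ queries. In stage $l$ use the variable $(x-c_l)/\rho^l$, obtain $a_l$ and $\varphi_l$, and put $c_{l+1}=c_l+\rho^la_l$. Define

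$$q(x)=|x|^2+\sum_{l=0}^{L-1}\rho^{2l}\varphi_l\big((x-c_l)/\rho^l\big).$$

The terms after the $l$th are supported in the ball of radius $\gamma\rho^l$ about $c_{l+1}$. On that ball, by (4.3) and induction, $|x|^2$ and the terms up to the $l$th add up to $|x-c_{l+1}|^2$. Hence $I\preceq\nabla^2q\preceq KI$, and $q$ has minimum value 0 at $c_L$.

A query in stage $l$ is more than $2\gamma\rho^l$ from $c_{l+1}$. So the germ of $q$ there is fixed by choices already made, and the adversary can reveal it. Each of the $LS$ queries is also at least $\rho^L$ from $c_L$, and therefore satisfies

$$q(x)\ge\delta:=\rho^{2L}/2 . \tag{4.4}$$

Only finitely many functions $q$ can arise, and they have at most $(b2^r)^L$ different minimizers.

*Step 4: the invex class.* Put $w=q+\delta$ and $\theta=1/(8K)$. On $E^D$ define

$$F_q(s,x)=\ln\big(1+e^sw(x)\big)-\theta s .$$

Let $\mathcal F$ be the convex hull of these functions. Write a member as $F=\mathbb E\,F_q$, where $\mathbb E$ denotes a weighted average over $q$. Each such $F$ is coercive. We show that its Hessian is positive definite at every stationary point.

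For a direction $(\alpha,\xi)$ put

$$\pi=\frac{e^sw}{1+e^sw},\qquad \zeta=\frac{\xi'\nabla w}{w},\qquad \nu^2=e^s|\xi|^2 .$$

At a stationary point, $\mathbb E\pi=\theta$ and $\mathbb E\pi\zeta=0$. The second derivative in this direction is therefore

$$\mathbb E\Big[\pi(1-\pi)\alpha^2-2\pi^2\alpha\zeta-\pi^2\zeta^2+\frac\pi w\,\xi'(\nabla^2w)\xi\Big]. \tag{4.5}$$

We have $\pi/w=e^s(1-\pi)$ and $|\nabla w|^2\le2Kw$. It follows that

$$\pi\zeta^2\le2K(1-\pi)\nu^2,\qquad 2\pi^2|\alpha\zeta|\le\tfrac12\pi(1-\pi)\alpha^2+4K\pi^2\nu^2 .$$

So (4.5) is at least

$$\tfrac12\alpha^2\,\mathbb E[\pi(1-\pi)]+(1-\theta-6K\theta)\nu^2,$$

which is positive unless $(\alpha,\xi)=0$.

A coercive smooth function on $E^D$ with two strict local minimizers has a stationary point that is not a local minimizer [14, Theorem II.1.1]. Hence each $F\in\mathcal F$ has exactly one stationary point, its global minimizer. By [4], the $F_q$ have a common kernel.

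*Step 5: the sets $X$ and $Y$.* Let $(s,x)$ be a stationary point of $F\in\mathcal F$. Every $q$ equals $|x|^2$ outside the ball of radius $R$, so $|x|\le R$, and every $w$ is at most $R^2+1$ at $x$. Since $\mathbb E\pi=\theta$, some $q$ has $e^sw\ge\theta$, and some $q$ has $e^sw<1$. Thus $(s,x)$ belongs to the compact set

$$X=\{(s,x):\ s\in A,\ \ e^s|x-c_L|^2\le2\ \text{ for some possible } c_L\},$$

where $A=[\ln(\theta/(R^2+1)),\ \ln(1/\delta)]$. A point of $X$ therefore minimizes $F$ over $X$ exactly when the gradient vanishes there. This proves (a).

Put $\varepsilon=\theta/4$. Everywhere we have $|\partial_sF|\le1$ and $|\nabla_xF|\le\sqrt K\,e^{s/2}$. Take a grid of mesh $\varepsilon/2$ in $A$, starting at its left endpoint. For each grid value $s$ and each possible $c_L$, take a net of mesh $\varepsilon e^{-s/2}/(2\sqrt K)$ in the corresponding ball. Let $Y$ be the union of these nets.

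Rounding $s$ down and then rounding $x$ shows that $\min_YF\le\min_XF+\varepsilon$ for all $F\in\mathcal F$. Also

$$|Y|\le(b2^r)^L\,(1+2|A|/\varepsilon)\,(1+6\sqrt K/\varepsilon)^{D-1}.$$

Hence $\ln|Y|\le C_1(L+D)\ln D$ for an absolute constant $C_1$.

Finally, $\min_sF_q(s,x)$ equals $\theta\ln w(x)$ plus a constant depending only on $\theta$. By (4.4), each of the $LS$ query points has error at least $\theta\ln2>2\varepsilon$. Counting the output as one more query, we see that no method with fewer than $LS$ queries succeeds.

Take $C=2C_1$ and $L=\lfloor\ln N/(C\ln D)\rfloor\ge D$. Then $|Y|\le N$. Since $S\ge br$, we have $LS\ge cD\ln N$ for an absolute $c>0$. ∎

## 5. FURTHER GENERALIZATION

Lemma 2.2 treats all members of $\mathcal F$ at once, so it also applies to the constrained problem studied in [2]:

$$\min_{x\in X}f_0(x)\quad\text{subject to}\quad f_i(x)\le0,\quad i=1,\dots,m. \tag{5.1}$$

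A query now returns the values and tests of all the $f_i$.

THEOREM 5.1. *Assume* (A) *and* (1.3). *Let $f_0,\dots,f_m\in\mathcal F$, and let* (5.1) *be feasible, with optimal value $f^*$. Let $Y\subset X$ have $N$ points. Suppose that for every $x\in X$ some $y\in Y$ satisfies $f(y)\le f(x)+\varepsilon$ for all $f\in\mathcal F$. Then the number of queries in* (2.1), *whatever $m$ may be, yields a probability measure $p$ with*

$$p(f_0)\le f^*+2\varepsilon,\qquad p(f_i)\le2\varepsilon\quad(1\le i\le m).$$

*If, in addition, $X\subset E^n$ is convex, the members of $\mathcal F$ are $C^1$, and their 1-stationary points are minimizers, then $p$ may be taken to be a single point.*

*Proof.* Let $y^*\in Y$ correspond to an optimal point of (5.1). In each round the answer determines every $p(f_i)$.

If $p(f_i)>2\varepsilon$ for some $i\ge1$, delete $Z(f_i)$. This set does not contain $y^*$, because $f_i(y^*)\le\varepsilon$. Otherwise record $p$ and delete $Z(f_0)$. In the round that deletes $y^*$, the recorded measure satisfies

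$$p(f_0)<f_0(y^*)+\varepsilon\le f^*+2\varepsilon .$$

Return the recorded measure with the least value of $p(f_0)$.

For the last assertion it is enough to find $x\in X$ with $f(x)\le p(f)$ for all $f\in\mathcal F$. Such a point depends only on $p$ and $\mathcal F$, so it costs no query.

If there is none, finitely many of the open sets $\{g_j>p(g_j)\}$, with $g_j\in\mathcal F$, cover $X$. Let $(\alpha_j)$ be a subordinate partition of unity. By Brouwer's theorem, some $x$ equals the projection onto $X$ of $x-\sum\alpha_j(x)\nabla g_j(x)$. This point is 1-stationary for $g=\sum\alpha_j(x)g_j\in\mathcal F$, and so minimizes $g$. But $g(x)>p(g)$, a contradiction. ∎

Two natural weakenings of our hypotheses are impossible.

First, the class must be convex. Consider the functions on $N$ points that equal $-1$ at one point and 0 elsewhere. The value $f(u)$ is a sufficient test, but $N-1$ queries are needed.

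Second, the test at $u$ must be chosen in advance of $f$. On $\{0,1,\dots,N\}$, with $N\ge2$, consider the convex class

$$f(0)=0,\qquad f(y)=1-\frac1N-\omega_y\quad(1\le y\le N),$$

where $\omega$ is any probability vector. Some $z$ has $\omega_z\ge1/N$. The single value $f(z)$ then proves that the better of $0$ and $z$ is optimal, since it forces $f(y)\ge0$ for all other $y$. Yet when $\omega$ is an unknown unit vector, a deterministic method needs $N-1$ evaluations to find the minimizer.

*Comment.* Our bounds concern information only. The class is assumed known, and the query point comes from a fixed point theorem, so no polynomial running time is claimed. Theorem 4.1 shows that Theorem 2.1 is optimal in general, but we have not shown that the exponents in Corollaries 2.3 and 2.4 are optimal. Within these limits, Hanson's expectation is borne out for a much wider range of classes than (1.2) describes.
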